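# COMPLEXITY AND STABILITY OF RANDOMIZED FINITE-STATE SYSTEMS: APPLICATION TO HIDDEN MARKOV PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with $s$ states and random transitions predicts $n$ letters of a stationary ergodic process on a fixed finite alphabet. The system may be chosen after the input is seen. We find the exponential rate of the largest probability with which such a system attains average loss at most $D$, for every $D$ above the least possible loss. If $s=n^{\sigma+o(1)}$ with $0<\sigma\le1$, the rate is $\min\{1,1/\sigma-1\}R(D)$, where $R$ is the rate-distortion function of the next letter given the past. We also determine how well a hidden Markov chain can be forecast when it has more parameters than there are observations. For fixed $0<\epsilon<1$, forecasting the next bit of an unknown stationary binary chain with $s$ hidden states, with Kullback–Leibler risk $\epsilon$ bits, takes $s^{2-\epsilon+o(1)}$ observations. Finally, at a fixed significance level, all randomized systems with $o(n/(\ln n\,(\ln\ln n)^3))$ states are stable. For fair coin input this is optimal up to the factor $(\ln\ln n)^3$.

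Keywords: finite-state prediction, system complexity, stability, hidden Markov chain, minimax risk

## 1. Overview

How much stability does a system lose when it becomes more complex? Ratsaby [12] studies deterministic systems that predict a binary Markov chain from a window of its past. He derives upper bounds on their complexity and on their instability, finds that the two bounds move together, and asks whether complex systems are less stable in general. Upper bounds alone cannot show that stability is lost.

This paper gives matching upper and lower bounds on the exponential scale. They cover all finite-state systems, with deterministic or random transitions, in all stationary ergodic environments on a finite alphabet. We measure complexity by the number $s$ of states, relative to the input length $n$. We measure stability by how unlikely a system is to perform better than the environment allows on fresh input.

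On this scale, complexity has no effect until $s$ reaches $\sqrt n$. From there the stability exponent is multiplied by exactly $\ln(n/s)/\ln s$, until it vanishes at $s=n$. The same factor determines the minimax performance in forecasting hidden Markov chains.

Section 2 gives an example and discusses earlier work. Section 3 contains the definitions. Section 4 defines complexity and states the simulation theorem behind the exponent. Sections 5 and 6 treat stability and performance, and Section 7 concludes. The proofs are in the appendix.

## 2. Introduction

Consider an input of 16 bits, cut into words of two bits. We build a system with two states for each word, which predict the two bits of that word. At the end of a word, the system moves at random to one of the words that follow it somewhere in the input.

| Word number | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
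| Input | 00 | 01 | 11 | 10 | 00 | 11 | 01 | 10 |
| System's options | 00 | 01, 11 | 11, 10 | 10, 01 | 00 | 01, 11 | 10, 01 | 11, 10 |
| Chance of the right one | 1 | 1/2 | 1/2 | 1/2 | 1 | 1/2 | 1/2 | 1/2 |

This system has eight states and makes no error with probability $2^{-6}$. Blind guessing succeeds with probability $2^{-16}$.

With $s$ states one can use words of about $\log_2s$ bits. In a random input of length $n$, each word has about $n/s$ successors. So a lucky choice worth $\log_2(n/s)$ bits buys $\log_2s$ correct predictions, which beats blind guessing when $s>\sqrt n$. Our main result is that no system has a better rate of exchange. Counting systems does not prove this, because a randomized system has of order $s^2$ real parameters, and $s^2>n$ in the range of interest.

For a fixed number of states, finite-state predictors are asymptotically no better than window predictors. This was shown by Feder, Merhav and Gutman [5]. It extends to randomized machines [10], and to quantum and counter automata [3]. The approximation error is of order $\sqrt{(\ln s)/k}$ for windows of length $k$, so it gives stability when $s=n^{o(1)}$. Parameter counting reaches $s=n^{1/2-o(1)}$. Ziv and Merhav [17] let the number of states grow with $n$, and found that the critical growth rate for context-tree predictors is linear. Weissman and Merhav [15] related unrestricted classes of exponentially many predictors to rate-distortion theory; see also [14].

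For hidden Markov chains on a fixed alphabet, the classical bound on coding regret is $O(s^2\ln n)$; see [6]. Han, Jiang and Wu [7] showed that the minimax forecasting risk has order $(s^2/n)\ln(n/s^2)$ when $n$ is sufficiently large relative to $s$. These bounds give nothing for $n<s^2$. In that range the window approximation of Sharan, Kakade, Liang and Valiant [13] still applies. Together, these results show that $s^{\min\{2,1/\epsilon\}+o(1)}$ binary observations suffice for a risk of $\epsilon$ bits. Theorem 11 shows that the true exponent is $2-\epsilon$.

Several tools in the proofs are known. Drawing from one distribution by selecting among shared samples from another is standard in channel simulation and importance sampling [2, 8]. Running a chain from stacks of samples is familiar from Wilson's algorithm [16]. The codebook in Section A.4.2 is the usual one for source coding with feed-forward [14, 15]. The passage from coding to forecasting in Section A.8.2 is from [7].

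## 3. Setup

Logarithms are natural unless a base is shown. We write $[s]=\{1,\dots,s\}$, $z_+=\max\{z,0\}$ and $x^n=(x_1,\dots,x_n)$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$, and we use their standard properties [4]. One of these is the Gibbs inequality

$$\ln\mathbb E_We^{F}\ \ge\ \mathbb E_\pi F-\mathrm{KL}(\pi\|W).\tag{3.1}$$

**3.1. Environment.** The environment is a stationary ergodic process $(X_t)_{t\in\mathbb Z}$ on an alphabet $\mathcal X$ of $d\ge2$ letters. Its entropy rate is $h$.

Fix a finite set $\mathcal A$ of actions and a loss function $\lambda:\mathcal A\times\mathcal X\to[0,1]$. By *plain prediction* we mean $\mathcal A=\mathcal X$ with loss $\mathbb I\{a\ne x\}$. Abstention at a fixed price is modeled by one more action. Constants in $O(\cdot)$ depend only on $d$ and $|\mathcal A|$.

**3.2. System.**

**Definition 1.** (*System*) A system $M$ with $s$ states consists of an initial distribution on $[s]$, an output map $g:[s]\to\mathcal A$, and a stochastic matrix $K_z$ on $[s]$ for each $z\in\mathcal X$. On input $x\in\mathcal X^n$ it draws $S_1$ from the initial distribution. At time $t$ it takes the action $A_t=g(S_t)$, reads $x_t$, and draws $S_{t+1}$ from $K_{x_t}(S_t,\cdot)$.

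The set of these systems is $\mathcal M_s$. It includes smaller systems, by adding unused states. We write $P_M(\cdot|x)$ and $\mathbb E_M[\cdot|x]$ for probability and expectation over the system's own choices.

**Definition 2.** (*Strategy*) A deterministic strategy is a map $\mathcal X^n\to\mathcal A^n$ whose $t$-th coordinate depends only on $x^{t-1}$. A strategy $W$ is a probability distribution on deterministic strategies. The law of its actions on input $x$ is $W(\cdot|x)$.

A strategy has no memory restriction. In our results, systems may be chosen after the input is seen, while strategies are fixed beforehand.

**3.3. Discrepancy.** The average loss is $\Lambda=\frac1n\sum_{t\le n}\lambda(A_t,x_t)$. Put $U_k=(X_{-k},\dots,X_{-1})$ and

$$D^*=\inf_k\ \min_{G:\mathcal X^k\to\mathcal A}\mathbb E\lambda(G(U_k),X_0),\qquad D_{\min}=\mathbb E\min_a\lambda(a,X_0).$$

Thus $D^*$ is the Bayes loss, the best that can be sustained on fresh input. The value $D_{\min}$ is the loss of someone who knows the next letter. The *discrepancy* of a run is

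$$\Upsilon=D^*-\Lambda .$$

**3.4. Rate function.** Let

$$R_k(D)=\min\{I(A;X_0\mid U_k):\ \mathbb E\lambda(A,X_0)\le D\},\qquad R(D)=\inf_kR_k(D).$$

The minimum is over conditional laws of $A$ given $(U_k,X_0)$, and is infinite for $D<D_{\min}$. Each $R_k$ is convex and non-increasing. Lengthening the context while keeping the same conditional law cannot increase the information, so $R_{k+1}\le R_k$. Hence $R$ is convex and non-increasing, with $R(1)=0$.

An action that is conditionally independent of $X_0$ given $U_k$ has expected loss at least $D^*$. Pinsker's inequality therefore gives

$$R(D)\ge2(D^*-D)_+^2.\tag{3.2}$$

For plain prediction, $R(0)=h$. For plain prediction of the binary Markov chains of [12], $R(D)=h-H(D)$ whenever $D$ is at most the smallest transition probability. Here $H(D)$ is the binary entropy function.

**3.5. Hidden Markov chains.** Let $\mathcal P_s$ be the set of laws of processes obtained by passing a homogeneous Markov chain on $[s]$ through a memoryless channel into $\mathcal X$. The initial distribution is arbitrary.

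Each $P\in\mathcal P_s$ is the law of the actions of a system with $sd$ states that ignores its input. Conversely, a plain prediction system $M\in\mathcal M_s$ that is fed its own actions generates some $P\in\mathcal P_s$. In both cases

$$P(x)=P_M(\Lambda=0\,|\,x).\tag{3.3}$$

## 4. Complexity

In [12], complexity is the entropy of the error sequence per input bit. Consider a deterministic binary system that starts from a fixed state and never abstains. Its errors determine its input, so this entropy tends to $h$ whatever the system is. To distinguish such systems we count states, as in [11].

**Definition 3.** (*Complexity*) The complexity of an $s$-state system on inputs of length $n$ is $\sigma=\ln s/\ln n$. Its *exchange factor* is

$$c(\sigma)=\begin{cases}1,&\sigma\le1/2,\\ 1/\sigma-1,&1/2\le\sigma\le1,\\ 0,&\sigma\ge1.\end{cases}$$

The next theorem says that one strategy can imitate the lucky runs of all systems of a given complexity. It makes no assumption on the input. For large $n$ and $s\le n/\ln^{10}n$, put

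$$\Gamma=\max\left\{1,\ \frac{\ln s+\ln\ln n}{\ln(n/s)-9\ln\ln n-1}\right\}.$$

Uniformly in this range,

$$1/\Gamma=c(\sigma)+O(\ln\ln n/\ln n).\tag{4.1}$$

**Theorem 4.** (*Simulation*) *For all sufficiently large $n$ and all $s\le n/\ln^{10}n$, there is a strategy $W$ with the following property. Let $M\in\mathcal M_s$, $x\in\mathcal X^n$ and $E\subseteq\mathcal A^n$, with $P_M(E|x)>0$. Then there is a law $\pi$ on $\mathcal A^n$, with the same one-dimensional marginals as $P_M(\cdot|x)$ conditioned on $E$, such that*

$$\mathrm{KL}\big(\pi\,\|\,W(\cdot|x)\big)\le\Gamma\ln\frac1{P_M(E|x)}+O\!\left(\frac n{\ln n}\right).$$

The proof is in Section A.2.

## 5. Stability

As in [12], we define stability by a significance test that must hold for all systems at once. In our test the input is held fixed, and the probability refers to the system's own choices.

**Definition 5.** (*Stability*) A system $M$ is $(\epsilon,\delta)$-stable on $x$ if $P_M(\Upsilon>\epsilon\,|\,x)\le\delta$. The *critical value* $\epsilon(x,s,\delta)$ is the infimum of the $\epsilon$ for which every $M\in\mathcal M_s$ is $(\epsilon,\delta)$-stable on $x$.

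**Theorem 6.** (*Stability exponent*) *Let the environment be stationary and ergodic. Let $s_n\to\infty$ and $\ln s_n/\ln n\to\sigma\in[0,1]$. For each $D>D_{\min}$, almost surely,*

$$\lim_{n\to\infty}-\frac1n\ln\sup_{M\in\mathcal M_{s_n}}P_M(\Lambda\le D\,|\,X^n)=c(\sigma)R(D).\tag{5.1}$$

*For plain prediction this also holds at $D=0$, where the limit is $c(\sigma)h$.*

Write $D(\rho)=\inf\{D\ge D_{\min}:R(D)\le\rho\}$, with $D(\infty)=D_{\min}$.

**Corollary 7.** (*Critical value*) *Under the assumptions of Theorem 6, for each $\kappa>0$, almost surely,*

$$\epsilon(X^n,s_n,e^{-\kappa n})\longrightarrow D^*-D\big(\kappa/c(\sigma)\big).$$

Both are proved in Section A.4. For example, take fair coin input. The best system with $n^{1/2}$ states predicts all of it with probability $2^{-n+o(n)}$. With $n^{2/3}$ states the probability is $2^{-n/2+o(n)}$, and with $n^{3/4}$ states it is $2^{-n/3+o(n)}$.

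By (3.2), a fixed positive discrepancy is exponentially unlikely whenever $\sigma<1$. So at a fixed significance level, stability can fail only when $s\ge n^{1-o(1)}$. The next theorem locates this point more closely.

**Theorem 8.** (*Fixed significance level*) *Suppose that $s_n\ln n\,(\ln\ln n)^3=o(n)$.*

*(i) In every stationary ergodic environment, almost surely,*
$$\sup_{M\in\mathcal M_{s_n}}\mathbb E_M[\Upsilon_+\,|\,X^n]\to0.$$
*In particular, for fixed $\epsilon,\delta>0$, all systems in $\mathcal M_{s_n}$ are $(\epsilon,\delta)$-stable on $X^n$ for large $n$.*

*(ii) There are strategies whose expected average loss is at most $\inf_{M\in\mathcal M_{s_n}}\mathbb E_M[\Lambda|x]+o(1)$, uniformly over $x\in\mathcal X^n$.*

The proof is in Sections A.5 and A.6. A table look-up construction, of the kind used for the VC dimension of automata [9], shows that only the factor $(\ln\ln n)^3$ can be improved.

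**Proposition 9.** *Consider plain prediction of a fair coin, and suppose $\liminf s_n\ln n/n>0$. There is $\epsilon>0$ such that, almost surely, for all large $n$ some deterministic system in $\mathcal M_{s_n}$ has $\Upsilon>\epsilon$ on $X^n$.*

The proof is in Section A.7.

## 6. Performance

Now let the finite-state mechanism be the unknown source of the data. We ask how well it can be forecast.

**Definition 10.** (*Regret and risk*) Let

$$\mathrm{Reg}(n,s)=\inf_Q\ \max_{x\in\mathcal X^n}\ \sup_{P\in\mathcal P_s}\ln\frac{P(x)}{Q(x)},$$

where $Q$ ranges over positive distributions on $\mathcal X^n$. Let

$$\mathrm{Risk}(n,s)=\inf_{\hat p}\ \sup_{P\in\mathcal P_s\text{ stationary}}\mathbb E_P\,\mathrm{KL}\big(P(X_{n+1}=\cdot\,|X^n)\,\big\|\,\hat p(\cdot|X^n)\big),$$

where $\hat p$ ranges over all forecasts of the next letter from $n$ observations.

**Theorem 11.** (*Performance guarantee*) *Fix the alphabet size $d$. As $n\to\infty$, uniformly over all $s\ge1$, both $\mathrm{Reg}(n,s)/n$ and $\mathrm{Risk}(n,s)$ equal*

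$$\left(1-c\!\left(\frac{\ln s}{\ln n}\right)\right)\ln d+O\!\left(\frac{\ln\ln n}{\ln n}\right).\tag{6.1}$$

The proof is in Section A.8. For $\sqrt n\le s\le n$ the main term is $(2-\ln n/\ln s)\ln d$.

It follows that the risk tends to zero if and only if $s\le n^{1/2+o(1)}$. Also, for fixed $0<\epsilon<1$ and $s\to\infty$, the sample size from which the risk stays at most $\epsilon\ln d$ is

$$n=s^{2-\epsilon+o(1)}.$$

Theorem 6 and (3.3) give the exact amount by which maximum likelihood overfits. In every stationary ergodic environment, with $s_n$ as in Theorem 6, almost surely,

$$-\frac1n\ln\sup_{P\in\mathcal P_{s_n}}P(X^n)\longrightarrow c(\sigma)h .$$

## 7. Conclusions

For randomized finite-state systems, the stability exponent is a product of two factors. The factor $R(D)$ depends only on the environment and the loss. The factor $c(\sigma)$ depends only on complexity. In this sense more complex systems are less stable, strictly so between $\sqrt n$ and $n$ states. The same factor determines the regret, the forecasting risk and the maximum likelihood of hidden Markov chains.

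At a fixed significance level, randomization lowers the number of states needed for instability on fair coin input by a factor of at most order $(\ln\ln n)^3$. We have not determined whether this factor can be removed. The strategies constructed here are not claimed to be computationally efficient.

## Appendix

**A.1. One transition.** Let $r$ be an integer with $r\ge\tau>e$, and let $0<\eta\le1/2$. Given a list $Y=(Y_1,\dots,Y_r)$ of states, a *move* is either an index $i\in[r]$, which leads to $Y_i$, or the name of a state $y\in[s]$, which leads to $y$. The *reference law* $\beta$ gives probability $(1-\eta)/r$ to each index and $\eta/s$ to each name.

**Lemma 12.** *Let $p,v$ be laws on $[s]$ with $\mathrm{KL}(p\|v)<\infty$, and let $Y_1,\dots,Y_r$ be independent with law $v$. There is a law $\alpha^Y$ on moves whose destination, averaged over $Y$, has law $p$, and which satisfies*

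$$\mathbb E\,\mathrm{KL}(\alpha^Y\|\beta)\le\max\left\{1,\frac{\ln(s/\eta)}{\ln\tau-1}\right\}\mathrm{KL}(p\|v)+2\eta+2\sqrt{\frac\tau r}\left(1+\ln\frac s\eta\right).$$

*Proof.* On the support of $v$ put $f=p/v$ and $f_0=f\,\mathbb I\{f\le\tau\}$. Let $\rho=p(f>\tau)$ and $\xi=2\sqrt{\tau/r}$. Give index $i$ the probability

$$\alpha_i=\frac{f_0(Y_i)}{\max\{r,\sum_lf_0(Y_l)\}},$$

and put $\alpha_*=1-\sum_i\alpha_i$ and $p_0(y)=\mathbb E\sum_i\alpha_i\mathbb I\{Y_i=y\}$.

If $f(y)>\tau$ then $p_0(y)=0$. Otherwise

$$p_0(y)=p(y)\,\mathbb E\frac r{\max\{r,f(y)+Z\}},\qquad Z=\sum_{l=2}^rf_0(Y_l).$$

Here $\mathbb EZ\le r$ and $\operatorname{Var}Z\le r\tau$, so $\mathbb E(f(y)+Z-r)_+\le\tau+\sqrt{r\tau}\le\xi r$. Since $r/\max\{r,z\}\ge1-(z-r)_+/r$, we obtain

$$(1-\xi)p(y)\le p_0(y)\le p(y)\qquad\text{when }f(y)\le\tau.\tag{A.1}$$

Distribute the remaining mass $\alpha_*$ over names in proportion to $p-p_0$. (If $p_0=p$, then $\alpha_*=0$ almost surely.) The destination now has law $p$, and $\mathbb E\alpha_*\le\rho+\xi$.

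As $r\alpha_i\le f(Y_i)$ and $-\ln(1-\eta)\le2\eta$,

$$\mathrm{KL}(\alpha^Y\|\beta)\le\sum_i\alpha_i\ln f(Y_i)+2\eta+\alpha_*\ln(s/\eta).$$

The sum has expectation $\sum_yp_0(y)\ln f(y)$. By (A.1) and $f\ln(1/f)\le1$, this is at most $T+\xi$, where

$$T=\sum_{f\le\tau}p\ln f\ \le\ \mathrm{KL}(p\|v)-\rho\ln\tau .$$

Therefore

$$\mathbb E\,\mathrm{KL}(\alpha^Y\|\beta)\le\mathrm{KL}(p\|v)+\rho\ln\frac s{\eta\tau}+2\eta+\xi\left(1+\ln\frac s\eta\right).\tag{A.2}$$

If $s\le\eta\tau$, drop the term containing $\rho$. Otherwise use $f\ln f\ge f-1$, which gives $T\ge-\rho$ and hence $\rho\le\mathrm{KL}(p\|v)/(\ln\tau-1)$. Substituting this in (A.2) proves the lemma. □

**A.2. Proof of Theorem 4.** Put

$$L=\lceil\ln^2n\rceil,\qquad\eta=\frac1{\ln n},\qquad\tau=\frac n{s\ln^9n},\qquad r=\lceil\tau\ln^4n\rceil,$$

and cut time into blocks of length $L$, the last possibly shorter.

A.2.1. *The strategy.* The strategy $W$ first draws an output map uniformly. It also draws a table with a list of $r$ independent uniform states for each triple $(j,q,z)\in[L]\times[s]\times\mathcal X$. The lists with first coordinate $j$ form *layer* $j$.

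At the start of each block, $W$ draws a uniform state. Suppose that at position $j$ of a block, other than the last, it is in state $q$ and reads $z$. It then makes a move with law $\beta$, using the list $(j,q,z)$. Its actions are given by the output map.

A.2.2. *The imitation.* Fix $M$, $x$ and $E$, and condition the run of $M$ on $E$. Under the conditional law, let $\mu_t$ be the law of $S_t$, and let $p_{t,q}$ be the law of $S_{t+1}$ given $S_t=q$. The conditioned run has relative entropy $\ln(1/P_M(E|x))$ with respect to the original run. By the chain rule and convexity,

$$\sum_{t<n}\sum_q\mu_t(q)\,\mathrm{KL}\big(p_{t,q}\|K_{x_t}(q,\cdot)\big)\le\ln\frac1{P_M(E|x)}.\tag{A.3}$$

We define a second law for all the random choices of $W$:

- The output map is that of $M$.
- All table entries are independent, and those in list $(j,q,z)$ have law $K_z(q,\cdot)$.
- If a block starts at time $t$, the state is drawn independently from $\mu_t$.
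- Inside a block, the move from state $q$ at time $t$ is drawn as in Lemma 12, with $p=p_{t,q}$ and $v=K_{x_t}(q,\cdot)$.

The state at position $j$ of a block depends on the table only through the layers before $j$. It is therefore independent of layer $j$. By Lemma 12 and induction within each block, the state at time $t$ has law $\mu_t$. So the law $\pi$ of the actions has the required marginals.

Now apply the chain rule to the two laws of the random choices. The output map and the table contribute at most $s\ln|\mathcal A|+Lsdr\ln s=O(n/\ln^2n)$. The block starts contribute at most $\lceil n/L\rceil\ln s=O(n/\ln n)$. By the independence just noted, Lemma 12 and (A.3), the moves contribute at most

$$\Gamma\ln\frac1{P_M(E|x)}+O(n/\ln n).$$

Under both laws the actions are the same function of the choices, so their relative entropy is no larger. □

**A.3. Strategies fixed in advance.** The following is a form of the converse to the rate-distortion theorem.

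**Lemma 13.** *Fix a strategy $W_n$ for each length $n$. Almost surely the following holds for all $D$. If laws $\pi_n$ on $\mathcal A^n$, given along any subsequence, satisfy $\limsup\mathbb E_{\pi_n}\Lambda\le D$ on the inputs $X^n$, then along that subsequence*

$$\liminf\frac1n\mathrm{KL}\big(\pi_n\|W_n(\cdot|X^n)\big)\ge R(D).$$

*Proof.* Fix $k$. Let $u_t$ be the $k$ letters before time $t$, padded with a fixed letter at the start. For a conditional distribution $b(z|u,a)$ with positive rational entries, put

$$Q_n(x)=\sum_{a\in\mathcal A^n}W_n(a|x)\prod_{t\le n}b(x_t|u_t,a_t).$$

For each deterministic strategy the product is a probability distribution in $x$. Hence so is $Q_n$.

Let $P$ be the law of the environment. By Markov's inequality and the Borel–Cantelli lemma, $Q_n(X^n)\le n^2P(X^n)$ for all large $n$. The Shannon–McMillan–Breiman theorem then gives

$$\limsup\tfrac1n\ln Q_n(X^n)\le-h.\tag{A.4}$$

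Almost surely, (A.4) holds for all $k$ and $b$, and all word frequencies converge to their probabilities. Fix such an input.

Pass to a subsequence on which the lower limit in the lemma is attained. Let $\nu_n$ be the law of $(u_t,A_t,X_t)$ for uniform $t\in[n]$ and $A\sim\pi_n$. Passing to a further subsequence, assume $\nu_n\to\nu$. Under $\nu$ the context and letter have the law of $(U_k,X_0)$, and the expected loss is at most $D$.

By (3.1) and (A.4), the lower limit is at least $h+\mathbb E_\nu\ln b$. The supremum over $b$ is

$$h-H_\nu(X_0|U_k,A)\ \ge\ R_k(D)-\big(H(X_0|U_k)-h\big).$$

Let $k\to\infty$. □

**A.4. Proof of Theorem 6 and Corollary 7.**

A.4.1. *No system does better.* For $\sigma=1$ there is nothing to prove. For $\sigma<1$, take $W_n$ from Theorem 4. Apply that theorem to any systems $M_n\in\mathcal M_{s_n}$ for which $E=\{\Lambda\le D\}$ has positive probability. Expected loss depends only on one-dimensional marginals, so $\mathbb E_{\pi_n}\Lambda\le D$. Lemma 13 and (4.1) show that the lower limit in (5.1) is at least $c(\sigma)R(D)$. This includes the case $D=0$ of plain prediction.

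A.4.2. *A codebook.* Fix $D>D_{\min}$ and $\epsilon>0$. Choose $k$ and a conditional law $\nu(a|u,z)$ with expected loss $D'<D$ and information $I\le R(D)+\epsilon$. The strict inequality is obtained by mixing in a small amount of the loss-minimizing action. Let $\nu(a|u)$ be the induced law of the action given the context. Fix $D''\in(D',D)$.

On inputs of length $m$, consider the strategy that draws $A_t$ independently from $\nu(\cdot|u_t)$ for $t>k$, and takes a fixed action before that. Compare it with the tilted law that uses $\nu(\cdot|u_t,x_t)$ instead.

Under the tilted law, the average loss and the normalized log-likelihood ratio are averages of independent bounded terms. By the ergodic theorem their means tend to $D'$ and $I$ for almost every input. So for a set of inputs whose probability tends to one, the tilted law gives probability at least $1/2$ to the event that they are at most $D''$ and $I+\epsilon$. On these inputs the strategy has average loss at most $D''$ with probability at least $\frac12e^{-m(I+\epsilon)}$.

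Draw $\lceil e^{m(I+2\epsilon)}\rceil$ deterministic strategies independently from it. On each such input, the probability that all of them have average loss above $D''$ is at most $\exp(-e^{m\epsilon}/2)$. Hence for some fixed large $m$ there is a list $\mathcal C$ of deterministic strategies of length $m$ with

$$0<\ln|\mathcal C|\le m(R(D)+4\epsilon),\qquad\mathbb E\min_{F\in\mathcal C}\Lambda(F,X^m)<D.$$

Apply the ergodic theorem to this minimum over all windows of length $m$, and split the windows by their starting time modulo $m$. Almost surely, for all large $n$, there are then a delay smaller than $m$ and a sequence $F_1,\dots,F_N\in\mathcal C$, with $N\le n/m$, whose successive execution gives $\Lambda\le D$. This holds whatever actions are taken at the fewer than $2m$ remaining times.

A.4.3. *A system that guesses the codewords.* One member of $\mathcal C$ can be executed with $d^m$ states, which record the input read so far in its block.

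If $\sigma\le1/2$, let the system draw each $F_i$ uniformly. It has a bounded number of states and succeeds with probability at least $|\mathcal C|^{-n/m}$.

Now let $\sigma>1/2$. Take the largest $b$ such that $V=|\mathcal C|^b$ satisfies $2Vbd^m+m\le\min\{s_n,n\}$, and put $B=\lceil n/V\rceil$. Then $\ln B/\ln V\to c(\sigma)$.

Cut $F_1,\dots,F_N$ into words of $b$ codewords, padding the last. Divide the occurrences of each word into as few groups of size at most $B$ as possible. There are at most $V+n/B\le2V$ groups. Give each group its own $bd^m$ states, which execute its word.

After the delay, the system enters the group of the first occurrence. On finishing a group's word, it moves uniformly to one of the groups containing the successor of an occurrence in that group. If there is none, it moves arbitrarily. There are at most $B$ options, so it follows the correct sequence of groups with probability at least

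$$B^{-N/b}\ \ge\ \exp\left(-n\,(R(D)+4\epsilon)\frac{\ln B}{\ln V}\right).$$

Letting $\epsilon\to0$ along a sequence proves (5.1) for $D>D_{\min}$.

A.4.4. *No errors.* For plain prediction, apply the result with $D=\epsilon$ and $\lfloor s_n/d\rfloor$ states, noting that $R(\epsilon)\le h$. Modify the system so that each action is independently replaced by a uniform letter with probability $\epsilon$. This multiplies the number of states by $d$. A run with at most $\epsilon n$ errors becomes error-free with probability at least $(1-\epsilon)^n(\epsilon/d)^{\epsilon n}$. Letting $\epsilon\to0$ completes the proof of Theorem 6.

A.4.5. *The critical value.* Put $D_0=D(\kappa/c(\sigma))$. If $D>D_0$, then $c(\sigma)R(D)<\kappa$, by convexity and $R(1)=0$. If $D_{\min}<D<D_0$, then $c(\sigma)R(D)>\kappa$. If $D<D_{\min}$, the ergodic theorem shows that eventually no action sequence has $\Lambda\le D$. Applying Theorem 6 to rational $D$ proves Corollary 7. □

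**A.5. Short descriptions.** To simulate $L$ steps of a system, it suffices to store $L$ samples from each row of each transition matrix. Describing them directly costs of order $sL\ln s$. We reduce this to nearly $s(L+\ln s)$. The idea is that many samples from one state are needed only if they tend to lead back to it, and a sample that leads back can be described by its return path.

**Lemma 14.** *Let $L=2^J\ge4$. There are a finite set of tables and a positive distribution $w$ on it, depending only on $s,L,\mathcal X,\mathcal A$, with the following properties. Each table specifies a deterministic strategy of length $L$ for each $q\in[s]$. For each $M\in\mathcal M_s$ there is a random table $T$ such that:*

*(a) for every $q$ and every input, the law of the actions of $T$ is within total variation distance $1/L$ of that of $M$ started at $q$;*

*(b) $\mathbb E\ln(1/w(T))=O\big(s(L+\ln s)\ln^3L\big)$.*

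*Proof.* Fix $M$. The *type* of a transition $q\to y$ is the least $j\in\{0,\dots,J-1\}$ with this property: on some input, $M$ started at $y$ visits $q$ within $2^j$ transitions with probability at least $1/2$. The starting time counts as a visit. If there is no such $j$, the type is $J$. Put

$$r_0=\lceil24\ln L\rceil,\qquad u_j(\ell)=\lceil8\ell2^{-j}\rceil+r_0 .$$

*Claim 15.* Consider a run of $\ell\le L$ transitions from a fixed state on a fixed input. With probability at least $1-1/L$, for all $q$ and $j$ it makes at most $u_j(\ell)$ transitions of type $j$ out of $q$.

*Proof of the claim.* The case $j=0$ is trivial. Fix $q$ and $j\ge1$, put $u=u_j(\ell)$, and extend the input arbitrarily. Call a type $j$ transition out of $q$ *long* if $q$ is not visited on arrival or during the next $2^{j-1}$ transitions.

Given the history up to and including such a transition, it is long with probability at least $1/2$, by the definition of type. Whether it is long is known by the next visit to $q$. So the indicators of being long dominate independent fair coins, if we set them to one once no further such transitions occur.

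The run contains at most $2\ell2^{-j}+1\le u/4$ long transitions. Condition on the history up to the first visit to $q$. By Hoeffding's inequality, the run has more than $u$ transitions of type $j$ out of $q$ with probability at most $e^{-u/8}\le L^{-3}$. The probabilities that $q$ is visited at one of the first $\ell$ times sum over $q$ to at most $L$. So the total failure probability is at most $JL^{-2}\le1/L$. This proves the claim.

*The table.* A *copy* consists of one stack for each pair $(q,z)$, holding $L$ independent samples from $K_z(q,\cdot)$. To run a copy, use the $i$-th entry of stack $(q,z)$ on the $i$-th occasion that $z$ is read in state $q$. For up to $L$ transitions, this run has exactly the law of $M$.

The *rank* of an entry is its position among the entries of the same type in its stack. An entry of type $j$ is *retained* if its rank is at most $u_j(L)$. It is a *seed* if its rank is at most $r_0+8$. All seeds are retained, and all retained entries of type $J$ are seeds.

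Take $m=1+\lceil4\ln L\rceil$ independent copies. The table $T$ records the output map, the types of all entries, and the values of the retained entries. Its strategy from $q$ is the run of the first copy, except that it stays in place when it meets an entry that is not retained. Claim 15 gives (a).

*Return paths.* For $j<J$, let $G_j$ be the directed graph on $[s]$ formed by all seeds and all retained entries of type less than $j$, in all copies. Its out-degrees are at most $\Delta=mdL$. Let $B_j(q)$ be the set of states from which $q$ can be reached in $G_j$ in at most $2^j$ steps. It contains $q$.

Each state reaches at most $(\Delta+1)^{2^j}$ states in that many steps. So $\sum_q|B_j(q)|\le s(\Delta+1)^{2^j}$, and by concavity

$$\sum_q\ln|B_j(q)|\le s2^j\ln(\Delta+1).\tag{A.5}$$

Condition on one copy, and take an entry $q\to y$ of type $j<J$ in it. Run another copy from $y$ for $2^j$ transitions, on an input that witnesses this type. With probability at least $1/2-1/L\ge1/4$, that run visits $q$ and satisfies the bounds of Claim 15.

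In this event, every entry of type $i\ge j$ that it uses has rank at most $u_i(2^j)\le r_0+8$, and so is a seed. Every entry of type $i<j$ that it uses is retained. Hence $y\in B_j(q)$. The other $m-1$ copies give independent trials, so

$$\mathbb P\big(y\notin B_j(q)\big)\le(3/4)^{m-1}\le1/L.\tag{A.6}$$

*The distribution $w$.* Generate a table as follows. Choose the output map, the types and the seeds uniformly. Then, for $j=0,\dots,J-1$ in turn, choose the retained non-seed entries of type $j$. At that stage $G_j$ is already determined. Draw each such entry out of $q$ from the equal mixture of the uniform laws on $B_j(q)$ and on $[s]$. This procedure does not refer to $M$.

We bound the contributions to $\mathbb E\ln(1/w(T))$. The output map, types and seeds contribute at most

$$s\ln|\mathcal A|+mdsL\ln(J+1)+mds(J+1)(r_0+8)\ln s.$$

There are at most $8mdL2^{-j}$ retained non-seed entries of type $j$ out of each $q$. Each contributes at most $\ln2+\ln|B_j(q)|$, plus $\ln s$ if its value is outside $B_j(q)$. By (A.5) and (A.6), their total expected contribution is at most

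$$8JmdsL\ln(2\Delta+2)+mds\ln s.$$

Since $m$, $J$, $r_0$ and $\ln\Delta$ are all $O(\ln L)$, this proves (b). □

**A.6. Proof of Theorem 8.** Choose a power of two $L\le\ln^2n$ such that $L/\ln n\to\infty$ and $s_nL(\ln\ln n)^3=o(n)$. Cut time into blocks of length $L$. Fix $\epsilon>0$, and a rule $G$ with a finite window whose expected loss $D_G$ is at most $D^*+\epsilon$. Let $\Lambda_G$ be its average loss on the input.

The strategy $W_n$ draws one table from $w$. In each block it chooses uniformly among $s_n+1$ options: follow $G$, or run the table from one of the $s_n$ states.

Given $M$ and $x$, define a second law for these choices. Draw the table as in Lemma 14. For each block, independently draw a state from the law of the state of $M$ at the start of that block. Run the table from that state, unless $G$ has smaller loss on the block, in which case follow $G$. The resulting law $\pi$ of actions satisfies, uniformly in $M$ and $x$,

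$$\mathrm{KL}\big(\pi\|W_n(\cdot|x)\big)\le O(s_nL\ln^3L)+\lceil n/L\rceil\ln(s_n+1)=o(n).\tag{A.7}$$

A sum of blockwise minima is at most the minimum of the sums. So Lemma 14(a) gives

$$\mathbb E_\pi\Lambda\le\mathbb E_M[\min\{\Lambda,\Lambda_G\}\,|\,x]+1/L.\tag{A.8}$$

By (A.7), (A.8), Lemma 13 and (3.2), almost surely

$$\liminf_n\ \inf_M\ \mathbb E_M[\min\{\Lambda,\Lambda_G\}\,|\,X^n]\ge D^*.$$

Also $\Lambda_G\to D_G\in[D^*,D^*+\epsilon]$ almost surely. Hence $\Upsilon_+\le\Lambda_G-\min\{\Lambda,\Lambda_G\}+o(1)$, and the upper limit of $\sup_M\mathbb E_M[\Upsilon_+|X^n]$ is at most $\epsilon$. This proves (i).

For (ii), use exponential weights with prior $W_n$ and learning rate $\gamma>0$. Its expected total loss on any input is at most $-\gamma^{-1}\ln\mathbb E_{W_n}e^{-\gamma n\Lambda}+\gamma n/8$; see [1]. By (3.1), (A.7) and (A.8), its expected average loss is at most $\inf_M\mathbb E_M[\Lambda|x]+1/L+o(1)/\gamma+\gamma/8$. Let $\gamma\to0$ sufficiently slowly. □

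**A.7. Proof of Proposition 9.** Let $k$ be the largest even integer with $2^{k+1}\le\min\{s_n,n/\log_2n\}$. Then $k2^k\ge\alpha n$ for some constant $\alpha>0$ and all large $n$. Cut the input into blocks, each consisting of an address of $k$ bits followed by a message of $k/2$ bits.

The system reads the address with a binary tree of $2^k-1$ states, making a fixed prediction meanwhile. It then enters one of $2^{k/2}$ paths of $k/2$ states. Each path predicts one possible message and returns to the root. This uses at most $2^{k+1}$ states. Connect each address to the message that follows its first occurrence as an address.

There are at least $N=2^{k-1}$ complete blocks. Each of the first $N$ has a new address with conditional probability at least $1/2$. So almost surely, for all large $n$, at least $N/3$ of them do.

The system makes no error on the messages that follow new addresses. Whether a time belongs to such a message is determined by the past input, and at all other times the prediction is determined by the past input too. By Azuma's inequality and the Borel–Cantelli lemma, the system errs at half of those other times, up to $o(n)$. Thus $\Upsilon\ge kN/(12n)-o(1)\ge\alpha/24-o(1)$. □

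**A.8. Proof of Theorem 11.** Write $c=c(\ln s/\ln n)$ and $\zeta=\ln\ln n/\ln n$. Both $\mathrm{Reg}/n$ and $\mathrm{Risk}$ lie in $[0,\ln d]$ and are non-decreasing in $s$. It therefore suffices to treat $s\le n$. We bound the regret from above, compare the risk with the regret, and bound the risk from below.

A.8.1. *Bounding the regret.* If $sd>n/\ln^{10}n$, then $c=O(\zeta)$, and the uniform distribution gives the upper bound.

Otherwise take $W$ from Theorem 4, for plain prediction with $sd$ states, and put $Q_0(x)=W(x|x)$. Each deterministic strategy predicts exactly one input without error, so $Q_0$ is a probability distribution. Apply Theorem 4 with $E=\{x\}$. The law $\pi$ must be the point mass at $x$. By (3.3), for every $P\in\mathcal P_s$,

$$\ln\frac1{Q_0(x)}\le\Gamma\ln\frac1{P(x)}+O(n/\ln n).$$

Let $Q$ be the equal mixture of $Q_0$ and the uniform distribution, and put $y=\ln(1/P(x))$. Then

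$$\ln\frac{P(x)}{Q(x)}\le\min\{\Gamma y,\,n\ln d\}-y+O(n/\ln n)\le\left(1-\frac1\Gamma\right)n\ln d+O(n/\ln n).$$

The function $c$ is Lipschitz, so (4.1) gives $\mathrm{Reg}(n,s)/n\le(1-c)\ln d+O(\zeta)$.

A.8.2. *From regret to risk.* Let $Q$ have worst-case regret $\varrho$. Let $Q_t$ be its conditional law for letter $t+1$ given the first $t$ letters, and put

$$\hat p(\cdot|x^n)=\frac1n\sum_{t=0}^{n-1}Q_t(\cdot\,|\,x_{n-t+1},\dots,x_n).$$

For stationary $P\in\mathcal P_s$, convexity and stationarity give

$$\mathbb E\ln\frac1{\hat p(X_{n+1}|X^n)}\le\frac1n\mathbb E\ln\frac1{Q(X^n)}\le\frac{H(X^n)+\varrho}n.$$

The blocks $X^n$ and $X_{n+1}^{2n}=(X_{n+1},\dots,X_{2n})$ are conditionally independent given the hidden state at time $n$. Their mutual information is therefore at most $\ln s$. Consequently

$$H(X^n)=H(X_{n+1}^{2n})\le\ln s+H(X_{n+1}^{2n}|X^n)\le\ln s+nH(X_{n+1}|X^n).$$

Combining the last two displays yields

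$$\mathrm{Risk}(n,s)\le\big(\mathrm{Reg}(n,s)+\ln s\big)/n.\tag{A.9}$$

A.8.3. *Bounding the risk from below.* We may assume $\sqrt n\le s\le n$, since $c=1$ for smaller $s$. Put

$$m=\lceil\ln n\rceil,\qquad k=\lfloor\log_d(s/\ln^3n)\rfloor,\qquad V=d^k,\qquad B=\lceil n/V\rceil\ge2.$$

Let $\theta$ be a table of independent uniform words $\theta_j(y,i)\in\mathcal X^k$, indexed by $j\in[m-1]$, $y\in\mathcal X^k$ and $i\in[B]$.

Given $\theta$, a *period* consists of $m$ words. The first word $Y_1$ is uniform, and $Y_{j+1}=\theta_j(Y_j,i_j)$ for independent uniform indices $i_j\in[B]$. Concatenate independent periods and shift by a uniform phase modulo $mk$. Given $\theta$, this is a stationary hidden Markov chain. Its state is the current word, that word's number in the period, and the position in the word. It has $mkV\le s$ states for large $n$.

Below, entropies refer to the joint law of $\theta$ and the process. The minimax risk is at least the Bayes risk:

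$$\mathrm{Risk}(n,s)\ge H(X_{n+1}|X^n)-H(X_{n+1}|X^n,\theta).\tag{A.10}$$

Given $\theta$, the block $X^n$ is determined by the phase, together with the first words and indices of at most $n/(mk)+2$ periods. By stationarity,

$$H(X_{n+1}|X^n,\theta)\le\frac1nH(X^n|\theta)\le\frac{\ln B}k+O(1/\ln n)=c\ln d+O(\zeta).\tag{A.11}$$

For the first term of (A.10), condition on the phase. The block $X^{2n}$ contains $N$ complete periods, where $2n/(mk)-2\le N\le2n/(mk)$.

Let $p_j$ be the probability that two given periods have the same $j$-th word. They read the same entry of $\theta_j$ with probability $p_j/B$, and otherwise they read independent uniform words. Thus $p_1=1/V$ and $p_{j+1}\le p_j/B+1/V$, so $p_j\le2/V$ for all $j$.

It follows that a given word comes from an entry already read in an earlier complete period with probability at most $2N/(VB)\le4/(mk)$. In all other cases the word is uniform, given all the indices and all earlier words of the complete periods. By the chain rule,

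$$H(X^{2n})\ge Nmk\left(1-\frac4{mk}\right)\ln d\ge2n\ln d-O(n/\ln n).$$

The process averaged over $\theta$ is also stationary, so

$$H(X_{n+1}|X^n)\ge\frac{H(X^{2n})-H(X^n)}n\ge\ln d-O(1/\ln n).$$

With (A.10) and (A.11), this gives $\mathrm{Risk}(n,s)\ge(1-c)\ln d-O(\zeta)$. Together with Section A.8.1 and (A.9), it proves the theorem. □
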